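# OPTIMAL WORST-GRAPH KKT RATE AND SUPERLINEAR KKT SPEEDUP ON RINGS IN DECENTRALIZED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In personalized decentralized learning, $n$ clients share an upper-level model while each solves a private lower-level problem. Lu et al. reported a rate of $\mathcal O(1/\sqrt{nT})$ to Karush–Kuhn–Tucker (KKT) points after $T\gtrsim n^4$ iterations, with graph-dependent constants. We study how far this can be improved when the squared KKT residual is averaged per client and consensus is measured along edges. We assume smooth losses, strongly convex lower levels, bounded initial local gaps, and gradient and Hessian estimates of bounded variance. The optimal dimension-free rate after $T$ rounds on the worst connected graph is then $\Theta(1/\sqrt{nT}+T^{-2/3})$. For $n\ge T^{1/3}$, the second term is necessary even without noise or a lower level. On a ring, linear speedup can be beaten: the rate $\mathcal O(1/\sqrt{n^{4/3}T})$ is attainable for $T\ge n^4$, and the exponent $4/3$ cannot be raised above $5/3$.

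***Index Terms***— Decentralized bilevel optimization, personalized learning, KKT points, lower bounds, linear speedup

## 1. INTRODUCTION

Clients with different data often benefit from sharing one part of a model and fitting the rest locally. Training such a model is a bilevel problem with one lower level per client. Lu et al. [1] imposed agreement on the shared part through the incidence matrix of the network and proposed a stochastic primal-dual method. They reported an $\mathcal O(1/\sqrt{nT})$ rate to KKT points for $T\gtrsim n^4$, with constants that depend on the Laplacian spectrum.

Later guarantees also depend on the network. For personalized lower levels, LoPA [2] has a spectral-gap term and a $1/\sqrt T$ noise term that does not decrease with $n$. For a shared lower level, the transient times in [3] grow with the inverse spectral gap. The multi-block methods of [4] use central coordination and smoothness of the individual samples. If the goal is a single stationary model, dependence on the diameter is unavoidable even for single-level problems [5].

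Less is known about the KKT criterion, which compares only neighboring models. The lower bound of Sun and Hong [6] divides the edge disagreement by the spectral gap. That of Liu, Lin and Xu [7] multiplies the incidence matrix of a path by its length. Without these weights, neither statement gives more than order $1/T$. In the other direction, the deterministic penalty method of [8] reaches a squared KKT residual of $\mathcal O(T^{-2/3})$ under linear constraints, with no condition number.

These results leave open the best rate for the criterion of [1], and whether linear speedup is its limit. Our contributions, for the per-client residual (2) and under A1–A5 below, are as follows:

- We attain $\mathcal O(1/\sqrt{nT}+T^{-2/3})$ on every connected graph, with a constant independent of the graph.
- We prove a matching lower bound for all randomized algorithms, on graphs of maximum degree four and in sufficiently high dimension. Linear speedup uniformly over graphs is therefore possible exactly when $T\gtrsim n^3$. The new ingredient is a noise-free $\Omega(\min\{n/T,T^{-2/3}\})$ bound.
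- On a $p$-dimensional torus, we replace $n$ in the upper bound by $n^{1+1/(p+2)}$, and show that it cannot be replaced by a power above $n^{1+2/(p+2)}$. The case $p=1$ is the ring, the topology of the speech experiments in [1].

## 2. MOTIVATION AND PROBLEM FORMULATION

Let $\mathcal G$ be a graph on $n\ge2$ clients with maximum degree $d_{\max}$. Let $A$ be its incidence matrix divided by $\sqrt{2d_{\max}}$, so that $A$ has operator norm at most one. The problem of [1] is
$$\min_x\ F(x)\triangleq\frac1n\sum_{i=1}^nF_i(x_i)\quad\text{s.t. }Ax=0,\tag{1}$$
where $F_i(x_i)=f_i(x_i,y_i^*(x_i))$ and $y_i^*(x_i)=\arg\min_y g_i(x_i,y)$.

We write $|\cdot|$ for Euclidean and operator norms. For vectors stacked over nodes or edges, we use $\|v\|^2=n^{-1}\sum_i|v_i|^2$ and the associated inner product. Thus $\nabla F(x)=(\nabla F_i(x_i))_i$. The KKT residual is
$$\mathcal R=\|\nabla F(x)+A^T\lambda\|^2+\|Ax\|^2+\|y-y^*(x)\|^2.\tag{2}$$
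The same three quantities appear in [1] with unnormalized norms, which reweights them by factors involving $n$ and $d_{\max}$. All comparisons here use the per-client scale (2), on which $1/\sqrt{nT}$ is the usual mini-batch rate. The blocks of $A^T\lambda$ sum to zero, so every $\lambda$ satisfies
$$\mathcal R\ge\Big|\frac1n\sum_i\nabla F_i(x_i)\Big|^2+\|Ax\|^2.\tag{3}$$

In one *round*, each client makes one oracle call and exchanges messages with its neighbors. Clients know the graph and the problem constants, and share a random seed. Our algorithm sends at most one vector in each direction of an edge per round. Our lower bounds allow arbitrary messages and computation.

On a poorly connected graph, a small residual still permits distant clients to hold quite different models. Our algorithm exploits this freedom, and our lower bound has to withstand it.

## 3. FILTERED PENALTY FRAMEWORK

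Fix positive integers $K,B,S$ and put $a=1/S$. As in [8], we use a quadratic penalty:
$$\Psi(x)=F(x)+\tfrac12B^2\|Ax\|^2 .$$

**Network filter.** Choose a maximal set of centers at pairwise distance greater than $2B$. Assign each node to its nearest center, breaking ties by a fixed order of the centers. Let $P$ average within the resulting cells. Let $Q_B$ be the polynomial of degree $B$ defined by
$$Q_B(\sin^2\vartheta)=\frac{\sin((2B+1)\vartheta)}{(2B+1)\sin\vartheta}.$$
Set $Q=Q_B(A^TA)$ and $M=QP$.

**Local estimates.** Hats on derivatives denote fresh oracle estimates. The routine $\mathsf H_i(x,y;B)$ starts from $v_0=0$ and runs, at $(x,y)$,
$$v_{t+1}=v_t-\gamma_t\big(\hat\nabla^2_{yy}g_i\,v_t-\hat\nabla_yf_i\big),\qquad \gamma_t=\frac{2}{\mu(t+t_0)},\quad 0\le t<B.$$
Here $\mu$ is the strong convexity constant. The routine returns the average of $B$ fresh copies of $\hat\nabla_xf_i-\hat\nabla^2_{xy}g_i\,v_B$.

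Each client also tracks $\nabla_yg_i$ at $w_i^r=(x_i^r,y_i^r)$ by
$$s_i^{r+1}=(1-B^{-1})(s_i^r+D_i^r)+B^{-1}\tilde s_i^{\,r+1}.\tag{4}$$
The vector $\tilde s_i^{\,r}$ averages $B$ estimates of $\nabla_yg_i(w_i^r)$. The vector $D_i^r$ averages $B$ copies of $[\hat\nabla^2_{yx}g_i,\hat\nabla^2_{yy}g_i](w_i^{r+1}-w_i^r)$, each evaluated at an independent uniform point of the segment $[w_i^r,w_i^{r+1}]$.

**Staggered output.** Client $i$ reports an iterate delayed by $\tau_i$ steps. If $S=1$, all delays are zero. Otherwise, let $\kappa_i$ be the vector $((S-\operatorname{dist}(i,v))_+)_v$ scaled to Euclidean length one. Draw independent standard complex Gaussians $\omega_v$, and set
$$Z_i=\sum_v\kappa_i(v)\omega_v,\qquad \tau_i=\Big\lfloor |Z_i|^2\Big/\ln\frac{S}{S-1}\Big\rfloor .$$

> **Algorithm 1** Filtered penalty method with staggered output
>
> **Initialization:** $x^0=0$, $y^0=0$, $m^{-1}=0$, $s^0=\tilde s^{\,0}$.
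>
> **for** $r=0,\dots,2K-1$ **do**
> 1. $h_i^r=\mathsf H_i(x_i^r,y_i^r;B)$ for all $i$.
> 2. $z^r=M^T(h^r+B^2A^TAx^r)$ and $m^r=(1-a)m^{r-1}+az^r$.
> 3. $x^{r+1}=x^r-\eta Mm^r$ and $y^{r+1}=y^r-\beta s^r$. Update $s$ by (4).
>
> **end for**
>
> Draw a common $k$ uniformly from $\{K,\dots,2K-1\}$ and put $r_i=(k-\tau_i)_+$.
>
> Output $(\hat x_i,\hat y_i)=(x_i^{r_i},y_i^{r_i})$ and compute $\hat h_i=\mathsf H_i(\hat x_i,\hat y_i;T)$.
>
> Output $\hat\lambda$ satisfying $\hat h+A^T\hat\lambda=M^T(\hat h+B^2A^TA\hat x)$.

*Remark 1.* Polynomial filters appear in [6], and stochastic linear solves for hypergradients in [9]. Recursion (4) is Hessian-corrected momentum [10, 11]; a related lower-level correction appears in [12]. We take from [13, 14] the idea that an average of gradients along a trajectory is cheaper to make small than a single gradient. The staggered output converts such an average over time into an average over clients.

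## 4. THEORETICAL CONVERGENCE RESULTS

**Assumptions.** Fix $\ell\ge\mu>0$, $\Delta>0$ and $\sigma\ge0$.

A1. (Smoothness) The maps $\nabla f_i,\nabla g_i,\nabla^2g_i$ are $\ell$-Lipschitz, and $|\nabla_yf_i|\le\ell$.

A2. (Strong convexity) Each $g_i$ is $\mu$-strongly convex in $y$.

A3. (Connectivity) The graph is connected.

A4. (Oracle) A call returns unbiased estimates of $\nabla f_i,\nabla_yg_i,\nabla^2g_i$, each with mean squared error at most $\sigma^2$. Distinct calls use independent samples.

A5. (Initialization) $n^{-1}\sum_i(F_i(0)-\inf F_i)\le\Delta$ and $\|y^*(0)\|^2\le\Delta$.

Compared with [1], A1 drops Lipschitz continuity of $f_i$ in $x$, A4 lists every derivative in the hypergradient, and A5 makes the initial gap explicit. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $\ell,\mu,\sigma,\Delta$, and also on $p$ for tori. The *$p$-torus* is the product of $p$ cycles, each of integer length $n^{1/p}\ge3$.

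Let $\overline\nabla f_i=\nabla_xf_i-\nabla^2_{xy}g_i[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i$. By [15, Lemma 2.2], there is $L=L(\ell,\mu)$ such that $y_i^*$ and $\nabla F_i$ are $L$-Lipschitz and
$$|\overline\nabla f_i(x,y)-\nabla F_i(x)|\le L|y-y_i^*(x)|.\tag{5}$$

**Convergence analysis.** We first show that the filter removes the curvature of the penalty and averages the noise.

**Lemma 1.** *Under A3, $|M|\le1$, $|AM|\le1/B$ and $\operatorname{tr}(MM^T)\le1+n/B$. Given $v$, the network can compute $Mv$, $M^Tv$, and a vector $\lambda$ with $M^Tv=v+A^T\lambda$, in $\mathcal O(B)$ rounds.*

*Proof.* On $[0,1]$ we have $|Q_B(t)|\le1$ and $\sqrt t\,|Q_B(t)|\le1/(2B+1)$. Since $P$ is an orthogonal projection, the norm bounds follow. Each cell contains the ball of radius $B$ about its center, hence at least $\min\{n,B\}$ nodes. Therefore $\operatorname{tr}(MM^T)\le\operatorname{rank}P\le1+n/B$.

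A shortest path from a node to its center stays in the cell, so each cell has a spanning tree of depth at most $2B$. Passes along these trees compute $Pv$. Subtree sums of $Pv-v$ express it as $A^T\lambda$, with $\lambda$ supported on tree edges. Since $Q_B(0)=1$, we also have $(Q-I)v=A^TA\tilde Q(A^TA)v$ for a polynomial $\tilde Q$ of degree $B-1$. Finally, $M^T-I=(P-I)Q+(Q-I)$. ∎

The next two lemmas control the local errors.

**Lemma 2.** *Under A1, A2 and A4, for a sufficiently large constant $t_0$, the estimate $h=\mathsf H_i(x,y;B)$ satisfies*
$$|\mathbb Eh-\overline\nabla f_i(x,y)|\le C/B,\qquad \mathbb E|h-\overline\nabla f_i(x,y)|^2\le C/B.$$

*Proof.* Let $v^*=[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i$, so $|v^*|\le\ell/\mu$, and let $\delta_t=v_t-v^*$. Then
$$\delta_{t+1}=(I-\gamma_t\nabla^2_{yy}g_i)\delta_t-\gamma_t\zeta_t,$$
where $\zeta_t$ is conditionally centered with second moment at most $C(1+|\delta_t|^2)$. For large $t_0$,
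$$|\mathbb E\delta_{t+1}|\le(1-\mu\gamma_t)|\mathbb E\delta_t|,\qquad \mathbb E|\delta_{t+1}|^2\le(1-\mu\gamma_t)\mathbb E|\delta_t|^2+C\gamma_t^2.$$
As $\mu\gamma_t=2/(t+t_0)$, induction bounds both $|\mathbb E\delta_t|$ and $\mathbb E|\delta_t|^2$ by $C/(t+t_0)$. Given $v_B$, the output has mean $\overline\nabla f_i-\nabla^2_{xy}g_i\,\delta_B$ and variance at most $C(1+|v_B|^2)/B$. ∎

**Lemma 3.** *Under A1–A5, let $e^r=y^r-y^*(x^r)$. For a sufficiently small constant $\beta$, every $j\le 2K$, and $C$ independent of $\eta$,*
$$\sum_{r\le j}\mathbb E\|e^r\|^2\le C\Big(1+\frac j{B^2}+X_j\Big),\qquad X_j\triangleq\sum_{r<j}\mathbb E\|x^{r+1}-x^r\|^2 .$$

*Proof.* Let $\varepsilon_i^r=s_i^r-\nabla_yg_i(w_i^r)$. The conditional mean of $D_i^r$ is exactly $\nabla_yg_i(w_i^{r+1})-\nabla_yg_i(w_i^r)$. With $C_1=(\ell+\sigma)^2$, this gives
$$\mathbb E\|\varepsilon^{r+1}\|^2\le(1-B^{-1})\mathbb E\|\varepsilon^r\|^2+\frac{C_1}B\mathbb E\|w^{r+1}-w^r\|^2+\frac{\sigma^2}{B^3}.$$
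For $\beta\le1/\ell$, strong convexity gives $\|e^{r+1}\|\le(1-\beta\mu)\|e^r\|+\beta\|\varepsilon^r\|+L\|x^{r+1}-x^r\|$. Hence
$$\|e^{r+1}\|^2\le(1-\beta\mu)\|e^r\|^2+\frac2{\beta\mu}\big(\beta^2\|\varepsilon^r\|^2+L^2\|x^{r+1}-x^r\|^2\big).$$
Let $U$ and $Y$ be the sums of $\mathbb E\|\varepsilon^r\|^2$ and $\mathbb E\|e^r\|^2$ over $r\le j$. They are finite by induction. Sum both recursions, using $\mathbb E\|\varepsilon^0\|^2\le\sigma^2/B$ and $\|s^r\|\le\|\varepsilon^r\|+\ell\|e^r\|$:
$$U\le\sigma^2(1+j/B^2)+C_1X_j+2C_1\beta^2(U+\ell^2Y),$$
$$Y\le\frac\Delta{\beta\mu}+\frac{2U}{\mu^2}+\frac{2L^2X_j}{\beta^2\mu^2}.$$
Choose $\beta$ so that $2C_1\beta^2(1+2\ell^2/\mu^2)\le1/2$. Substituting the second inequality into the first bounds $U$, and then $Y$. ∎

We now set
$$K=\big\lceil\min\{T^{2/3},\sqrt{SnT}\}\big\rceil,\qquad B=\lceil T/K\rceil .$$
These choices give
$$K\le8B^2,\qquad K\le4SnB,\qquad KB\le3T.\tag{6}$$
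Write $z^r=G^r+b^r+\xi^r$. Here $G^r=M^T\nabla\Psi(x^r)$, and $G^r+b^r$ is the mean of $z^r$ given everything before iteration $r$. The following descent estimate holds uniformly in the momentum parameter.

**Lemma 4.** *Under A1–A5, for a sufficiently small constant $\eta$ and every $S\ge1$,*
$$X_{2K}+\sum_{r<2K}\mathbb E\big(\|m^r\|^2+\|b^r\|^2+\|e^r\|^2\big)\le C.$$
*Moreover, $\mathbb E\|Ax^r\|^2\le C/K$ and $a\,\mathbb E\|\xi^r\|^2\le C/K$ for all $r<2K$.*

*Proof.* The estimates $h_i^r$ are conditionally independent across clients. Lemmas 1 and 2 and (6) therefore give
$$a\,\mathbb E\|\xi^r\|^2\le\frac{C}{SB}\cdot\frac{\operatorname{tr}(MM^T)}n\le\frac CK.$$
Let $\Sigma_j=\sum_{r<j}\mathbb E\|m^r\|^2$, so $X_j\le\eta^2\Sigma_j$. By (5) and Lemma 2, $\|b^r\|\le L\|e^r\|+C/B$. Lemma 3 and (6) yield
$$\sum_{r<j}\mathbb E\|b^r\|^2\le C(1+\eta^2\Sigma_j).\tag{7}$$

Since $az^r=m^r-(1-a)m^{r-1}$,
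$$\langle z^r,m^r\rangle\ge\|m^r\|^2+\frac{1-a}{2a}\big(\|m^r\|^2-\|m^{r-1}\|^2\big).$$
Also, $\mathbb E\langle\xi^r,m^r\rangle=a\,\mathbb E\|\xi^r\|^2$. Summing, and applying Young's inequality to $\langle b^r,m^r\rangle$, we obtain
$$\sum_{r<j}\mathbb E\langle G^r,m^r\rangle\ge\big(\tfrac12-C\eta^2\big)\Sigma_j-C.$$
By Lemma 1,
$$\Psi(x^{r+1})\le\Psi(x^r)-\eta\langle G^r,m^r\rangle+\tfrac12(L+1)\eta^2\|m^r\|^2.$$
For small $\eta$, summation and A5 give $\frac12B^2\,\mathbb E\|Ax^j\|^2+\frac\eta8\Sigma_j\le C$ for every $j\le2K$. The remaining claims follow from (6), (7) and Lemma 3. ∎

The delays must vary slowly between neighbors and become independent at longer distances.

**Lemma 5.** *On the $p$-torus with $2\le S\le n^{1/p}$, we have $\Pr(\tau_i=t)=a(1-a)^t$ for integers $t\ge0$. The delays $\tau_i,\tau_j$ are independent if $\operatorname{dist}(i,j)\ge2S$. For neighbors, $\mathbb E(\tau_i-\tau_j)^2\le C$.*

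*Proof.* The variable $|Z_i|^2$ is exponential with mean one, which gives the distribution. Disjoint supports of $\kappa_i$ and $\kappa_j$ give independence.

For neighbors, the unscaled kernels differ by at most one on at most $(2S+1)^p$ nodes. Each is at least $S/2$ on at least $(S/2p)^p$ nodes. Thus $|\kappa_i-\kappa_j|\le C/S$, and
$$\mathbb E(|Z_i|^2-|Z_j|^2)^2=2\big(1-(\kappa_i^T\kappa_j)^2\big)\le2|\kappa_i-\kappa_j|^2\le C/S^2.$$
Finally, $|\tau_i-\tau_j|\le1+S\big||Z_i|^2-|Z_j|^2\big|$. ∎

**Convergence rates.** Combining the lemmas gives both upper bounds.

**Theorem 1.** *Suppose that A1–A5 hold and $T\ge1$. Algorithm 1 uses $\mathcal O(T)$ rounds.*

*(a) With $S=1$, on every connected graph,*
$$\mathbb E\mathcal R\le C\Big(\frac1{\sqrt{nT}}+\frac1{T^{2/3}}\Big).$$

*(b) On the $p$-torus, with $S=\lfloor n^{1/(p+2)}\rfloor$ if $T\ge n^3$ and $S=1$ otherwise,*
$$\mathbb E\mathcal R\le C\Big(\frac1{\sqrt{n^{1+1/(p+2)}\,T}}+\frac1{T^{2/3}}\Big).$$

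*Proof.* Lemma 1 and (6) give the round count, including the computation of $\hat\lambda$. By construction,
$$\nabla F(\hat x)+A^T\hat\lambda=M^T\nabla\Psi(\hat x)+(I-M^T)(\nabla F(\hat x)-\hat h).$$
Lemma 2 and (5) therefore imply
$$\mathbb E\mathcal R\le C\,\mathbb E\big(\|M^T\nabla\Psi(\hat x)\|^2+\|A\hat x\|^2+\|\hat y-y^*(\hat x)\|^2\big)+C/T.\tag{8}$$
It suffices to bound each of the three expectations by $C/K$.

(a) Here $\hat x=x^k$, $a=1$ and $G^k=m^k-b^k-\xi^k$. Lemma 4, averaged over $k$, bounds all three.

(b) If $S=1$, then $T<n^3$ or $n<2^{p+2}$, and (a) implies the claim. Otherwise $T\ge n^3$, so $2B\ge n$ and $K\ge n^2\ge S^2$. There is then one cell, $M=P$ is global averaging, and all clients hold the same iterate at each step.

Since $(1-a)^K\le e^{-\sqrt K}\le2/K$, we have $\Pr(r_i=r)\le3/K$ for every $r$. The indices $r_i$ are independent of the iterates, so Lemma 4 bounds the third term of (8).

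For fixed integers $t,t'\ge0$, Cauchy–Schwarz and averaging over $k$ give
$$\mathbb E\|x^{(k-t)_+}-x^{(k-t')_+}\|^2\le(t-t')^2X_{2K}/K\le C(t-t')^2/K.\tag{9}$$
By Lemma 5, $\mathbb E|\hat x_i-\hat x_j|^2\le C/K$ on every edge. This bounds the second term.

The first term is $\mathbb E\|P\nabla F(\hat x)\|^2$. Condition on the iterations and on $k$. The mean of $P\nabla F(\hat x)$ over the delays is
$$m^k-\sum_{t=0}^ka(1-a)^t\big(b^{k-t}+\xi^{k-t}\big)+(1-a)^{k+1}G^0 .$$
Each part has second moment at most $C/K$. For $m^k$ this is Lemma 4. For the $b$ terms, use Jensen's inequality and average over $k$. The $\xi$ terms are martingale differences and contribute at most $a\max_r\mathbb E\|\xi^r\|^2$. For the last part, use $\|G^0\|^2\le2L\Delta$.

It remains to bound the variance over the delays. Each $\nabla F_i(\hat x_i)$ is conditionally correlated with at most $(5S)^p$ of these vectors, including itself. Its expected conditional variance is at most $L^2\mathbb E|\hat x_i-x_i^k|^2\le CS^2/K$, by (9) and $\mathbb E\tau_i^2\le2S^2$. The expected variance of their average is thus at most $CS^{p+2}/(nK)\le C/K$. ∎

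*Remark 2.* Rescaling $T$ gives the same rates within exactly $T$ rounds; for bounded $T$, the zero output suffices. On a ring with $T\ge n^4$, part (b) reads $\mathcal O(1/\sqrt{n^{4/3}T})$. This is a guarantee on the KKT residual. It does not assert that the averaged model is stationary to the same accuracy.

## 5. LOWER BOUNDS

**A chain that tolerates disagreement.** We start from the randomly oriented chains of [16], with alternate links given to two distant groups as in [17, 6]. A chain with $N$ links has steps of length one. We need its gradient to stay large even when the two groups evaluate their functions at points $\sqrt N$ apart.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $\Gamma=1+2\sup\psi'$, and define
$$\theta(t)=\int_0^t(1-\psi(|s|))\,ds,\qquad \phi(t)=\Gamma\int_0^t\psi(s/2)\,ds,$$
$$q(s,t)=t-\theta(t)+\psi(s)(1+\theta(t)).$$
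Then $q=0$ on $[-1/2,1/2]^2$. Also, $\phi=0$ on $(-\infty,1]$ and $\phi'=\Gamma$ on $[2,\infty)$. Since $|\theta|\le1$ and $0\le\theta'\le1$, all real $s,t$ satisfy
$$0\le\partial_1q(s,t)\le\Gamma-1,\qquad\psi(s)\le\partial_2q(s,t)\le1.\tag{10}$$

Let $u_1,\dots,u_N$ be orthonormal. Write $t_j=u_j^Tx$, with $t_0=1$ and $t_{N+1}=0$. For $1\le j\le N+1$, *link* $j$ is the function $\phi(t_{j-1})-q(t_{j-1},t_j)$. Let $\Lambda_1$ be the sum of the odd links and $\Lambda_2$ the sum of the even links. For $\iota\in\{1,2\}$, set
$$H_\iota(x)=\Big(1-\psi\Big(\frac{|x|}{24\sqrt N}\Big)\Big)\Lambda_\iota(x)+W(x),$$
$$W(x)=\Gamma'\sqrt N\int_0^{|x|}\psi\Big(\frac s{12\sqrt N}\Big)ds .$$

The links within $\Lambda_\iota$ use disjoint coordinates. Hence $|\Lambda_\iota(0)|\le1$, $|\nabla\Lambda_\iota|=\mathcal O(\sqrt N)$ and $|\nabla^2\Lambda_\iota|=\mathcal O(1)$. By the product rule, the first term of $H_\iota$ has value $\mathcal O(N)$, gradient $\mathcal O(\sqrt N)$ and Hessian $\mathcal O(1)$. Choose the absolute constant $\Gamma'$ so that this gradient has norm at most $(\Gamma'-1)\sqrt N/2$. Since $W\ge0$, $|\nabla W|\le\Gamma'\sqrt N$ and $|\nabla^2W|=\mathcal O(1)$, we obtain
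$$H_\iota(0)-\inf H_\iota\le CN,\qquad|\nabla H_\iota|\le C\sqrt N,\qquad|\nabla^2H_\iota|\le C.\tag{11}$$

Call $x$ *blind to $j$* if $|x|>24\sqrt N$ or $|u_j^Tx|<1/2$.

**Lemma 6.** *If $x_1,x_2$ are blind to $N$ and $|x_1-x_2|\le\sqrt N$, then $|\nabla H_1(x_1)+\nabla H_2(x_2)|\ge1/3$.*

*Proof.* Denote the sum by $g$, and let $b_\iota=\nabla W(x_\iota)$, a nonnegative multiple of $x_\iota$. Suppose first that either point has norm above $12\sqrt N$. Then $x_1^Tx_2>0$, so $|b_1+b_2|\ge\Gamma'\sqrt N$ and $|g|\ge\sqrt N$.

Otherwise $g=v+b_1+b_2$, where $v=\nabla\Lambda_1(x_1)+\nabla\Lambda_2(x_2)$. Let $\alpha_j=u_j^Tx_\iota$, where $\iota$ holds link $j+1$, and let $\alpha_0=1$. By (10),
$$v=\sum_{j=1}^N(\phi'(\alpha_j)-\pi_j)u_j\quad\text{with}\quad\psi(\alpha_{j-1})\le\pi_j\le\Gamma .$$
Since $\alpha_N<1$, there is a first $j$ with $\alpha_j<1$. Its coefficient is at most $-1$, so $|v|\ge1$. This finishes the proof if $b_1=b_2=0$.

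In the remaining case, form $w$ from $x_1$ by replacing each $u_j$-coordinate with $\alpha_j$ if $\alpha_j\notin[0,2]$, and with $0$ otherwise. The $j$th coefficient of $v$ is nonpositive when $\alpha_j<0$ and nonnegative when $\alpha_j>2$. Thus $v^Tw\ge0$.

Replacing every coordinate by $\alpha_j$ would give a point within $|x_1-x_2|$ of both $x_1$ and $x_2$. Zeroing those in $[0,2]$ moves it by at most $2\sqrt N$. Hence $|w-x_\iota|\le3\sqrt N$. Whenever $b_\iota\ne0$, we have $|x_\iota|\ge6\sqrt N$, so $w\neq0$ and its angle with $b_\iota$ is at most $\pi/6$. Therefore
$$|g|\ge g^Tw/|w|\ge\tfrac12(|b_1|+|b_2|),$$
and $1\le|v|\le|g|+|b_1|+|b_2|\le3|g|$. ∎

**The network.** There is an absolute $\gamma>0$ such that, for every even $n_0\ge4$, some 3-regular graph on $n_0$ nodes has second smallest Laplacian eigenvalue at least $\gamma$ [18].

Let $n\ge12$ and $n_0=2\lfloor n/6\rfloor\in[n/5,n/3]$, and fix an integer $D\in[3,n/3]$. Take two such expanders, on node sets $V_1$ and $V_2$. Split the other nodes into $J=\lfloor(n-2n_0)/D\rfloor$ paths, each with between $D$ and $2D-1$ nodes. Then $n/(6D)\le J\le n_0$. Attach one end of each path to $V_1$ and the other to $V_2$, using distinct attachment nodes. The resulting graph $\mathcal G_{n,D}$ has maximum degree four, and $\operatorname{dist}(V_1,V_2)>D$.

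**Lemma 7.** *On $\mathcal G_{n,D}$, the means $\bar x_\iota$ over $V_\iota$ satisfy*
$$\frac1{n_0}\sum_{i\in V_\iota}|x_i-\bar x_\iota|^2\le C\|Ax\|^2,\qquad|\bar x_1-\bar x_2|\le CD\|Ax\|.$$

*Proof.* The squared edge differences sum to $8n\|Ax\|^2$, so the eigenvalue bound gives the first claim. For a path attached at $i\in V_1$ and $i'\in V_2$, Cauchy–Schwarz gives
$$|\bar x_1-\bar x_2|^2\le3|x_i-\bar x_1|^2+3|x_{i'}-\bar x_2|^2+6D\sum_{\{v,v'\}}|x_v-x_{v'}|^2,$$
where the sum is over its edges from $i$ to $i'$. Summing over paths yields $J|\bar x_1-\bar x_2|^2\le CDn\|Ax\|^2$. ∎

**The cost of noise.** We use the following form of [19, Theorem 3]. For $\sigma>0$ and every $N\ge1$, there is a distribution over $\ell$-smooth functions $\varphi$ with $\varphi(0)-\inf\varphi\le\Delta$, equipped with unbiased gradient oracles of variance at most $\sigma^2$, such that every randomized algorithm making $N$ calls returns $x$ with $\mathbb E|\nabla\varphi(x)|^2\ge c/\sqrt N$.

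All instances below use the trivial lower level $g_i=\mu y^2/2$, with $f_i$ independent of $y$.

**Lemma 8.** *Let $\sigma>0$, and let $\mathcal G$ be connected with $d_{\max}\le C_0$. Suppose that it contains $k$ disjoint sets $V_j$ of $n_0$ nodes each, with $kn_0\ge n/C_0$, such that for all $x$ and $j$,*
$$\sum_{i\in V_j}|x_i-\bar x_j|^2\le C_0k\sum_{\text{edges }\{i,i'\}\subset V_j}|x_i-x_{i'}|^2 .$$
*Then every $T$-round algorithm has $\mathbb E\mathcal R\ge c/\sqrt{knT}$ on some instance satisfying A1–A5. Here $c$ also depends on $C_0$.*

*Proof.* Draw independent hard functions $\varphi_1,\dots,\varphi_k$ for $n_0T$ calls. Split the model into $k$ coordinate blocks. Give clients in $V_j$ the loss $\varphi_j(x^{(j)})$, and give all others zero. The network calls the oracle of $\varphi_j$ at most $n_0T$ times, and the other functions can be simulated independently of it. Hence $\mathbb E|\nabla\varphi_j(\bar x_j^{(j)})|^2\ge c/\sqrt{n_0T}$.

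The blocks are orthogonal, so (3), smoothness and the hypothesis give
$$\sum_j|\nabla\varphi_j(\bar x_j^{(j)})|^2\le2\Big(\frac n{n_0}\Big)^2\mathcal R+\frac{4\ell^2C_0^2kn}{n_0}\mathcal R\le Ck^2\mathcal R .$$
Thus $\mathbb E\mathcal R\ge c/(k\sqrt{n_0T})\ge c/\sqrt{knT}$ on average over the instances. ∎

**Limits on the rate.** We can now state the lower bounds. The dimension of the instances may depend on $n$ and $T$.

**Theorem 2.** *Let $T\ge1$.*

*(a) For every $n\ge12$, there is a connected $n$-node graph of maximum degree four on which every randomized $T$-round algorithm has*
$$\mathbb E\mathcal R\ge c\min\{n/T,\ T^{-2/3}\}$$
*for some instance satisfying A1–A5, with exact oracles and globally $\ell$-Lipschitz $f_i$.*

*(b) If $\sigma>0$, then on the same graph every such algorithm has $\mathbb E\mathcal R\ge c\,(1/\sqrt{nT}+T^{-2/3})$ for some instance satisfying A1–A5.*

*(c) If $\sigma>0$, then on the $p$-torus every such algorithm has $\mathbb E\mathcal R\ge c/\sqrt{n^{1+2/(p+2)}\,T}$ for some instance satisfying A1–A5.*

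*Proof.* (a) Use $\mathcal G_{n,D}$ with
$$D=\min\{\lfloor n/3\rfloor,\lceil3T^{1/3}\rceil\},\qquad N=\lceil T/D\rceil+1.$$
Draw $u_1,\dots,u_N$ independently, with $u_j$ uniform on the unit sphere of the $j$th block of $(\mathbb R^{d_0})^N$. Give clients in $V_\iota$ the loss $c_0H_\iota(\sqrt Nx)/N$, and give all others zero. By (11), a small constant $c_0$ ensures A1, A5 and $\ell$-Lipschitz continuity. Below, blindness refers to points after multiplication by $\sqrt N$.

Divide time into phases of $D$ rounds, numbered $1,\dots,N-1$. Consider an auxiliary execution in which the oracles in phase $j$ omit all links numbered above $j$. Call the group holding link $j$ *active* in that phase, and the other group *passive*.

In this execution, $u_j$ first enters through the active group in phase $j$. It cannot reach the passive group during that phase, because $\operatorname{dist}(V_1,V_2)>D$. Thus active queries are independent of $u_{j+1},\dots,u_N$, and passive queries are independent of $u_j,\dots,u_N$. The output means $\bar x_1,\bar x_2$ are independent of $u_N$.

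By Chebyshev's inequality, a point independent of $u_i$ fails to be blind to $i$ with probability at most $2304N/d_0$. We have listed at most $(nT+2)N$ pairs of a point and an index. For large $d_0$, blindness holds for all of them with probability at least $1/2$.

On this event, the omitted links contribute nothing in a neighborhood of any query. Indeed, those of the active group involve only indices at least $j+1$, and those of the passive group only indices at least $j$. By induction on the rounds, the true and auxiliary executions coincide. The true output means are therefore blind to $N$.

If $|\bar x_1-\bar x_2|>1$, Lemma 7 gives $\mathcal R\ge c/D^2$. Otherwise, Lemmas 6 and 7 and smoothness give
$$\Big|\frac1n\sum_i\nabla F_i(x_i)\Big|\ge\frac{n_0}n\cdot\frac{c_0}{3\sqrt N}-C\|Ax\|,$$
so $\mathcal R\ge c/N$ by (3). Since $D^3\le64T$ and $N\le9T/D$, both cases give $\mathcal R\ge cD/T$. Taking expectations and fixing a suitable choice of the $u_j$ proves (a).

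(b) Lemma 8 with $k=1$ and the expander $V_1$ gives $c/\sqrt{nT}$. This is at least $cT^{-2/3}$ when $n\le T^{1/3}$. For larger $n$, part (a) gives $cT^{-2/3}\ge c/\sqrt{nT}$.

(c) Put $S=\lfloor n^{1/(p+2)}\rfloor$, and pack $k=\lfloor n^{1/p}/S\rfloor^p$ disjoint boxes of side $S$. They cover at least $2^{-p}n$ nodes, and $2^{-p}S^2\le k\le2^{p+2}S^2$. For $S\ge2$, a box has second smallest Laplacian eigenvalue $4\sin^2(\pi/2S)\ge4/S^2$. For $S=1$, the inequality required by Lemma 8 is trivial. In both cases Lemma 8 applies with $C_0$ depending only on $p$. ∎

*Remark 3.* The proof of (a) also allows derivatives of every order and any fixed finite number of calls per round, after increasing $d_0$. The obstruction is therefore communication. For $2\le n<12$, the bound in (b) follows from Lemma 8 on a path, with $k=n_0=1$.

*Remark 4.* Theorems 1(a) and 2(b) identify the worst-graph rate as $\Theta(1/\sqrt{nT}+T^{-2/3})$ when $\sigma>0$. A bound $C/\sqrt{nT}$ with a graph-independent constant is attainable for $T\ge n^3$ and requires $T\ge cn^3$.

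## 6. CONCLUDING REMARKS

Under A1–A5, we determined the optimal worst-graph dependence on $n$ and $T$ of the per-client KKT residual in personalized decentralized bilevel optimization. We also showed that rings and tori admit superlinear speedup for this residual, because clients can report different stages of one trajectory while staying close to their neighbors. The torus bounds do not match: for large $T$, the best speedup exponent on a ring lies between $4/3$ and $5/3$, and its exact value remains open. We have not optimized the dependence on $\ell/\mu$.
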